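# Online Task Offloading with One Bit of Cost Feedback per Slot: Nearly Linear Path-Length Regret and Bounded Queues in Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the online offloading problem of Sun and Nakhai. Their gradient-based algorithm has dynamic regret $\mathcal O(\sqrt T(1+P_T))$ and aggregate violation $\mathcal O(\max\{\sqrt{TP_T},T^{3/4}\})$, where $P_T$ is the path length of the per-slot optimum. We give a randomized algorithm that sees the arrivals after each slot but learns only one bit about the cost: whether the noiseless difference of two nearby evaluations exceeds a chosen threshold. Assume convex Lipschitz costs, affine constraints with a fixed known matrix, and feasibility of every slot. Then the expected dynamic regret is $\mathrm{poly}(n,\log T)(1+\mathbb EP_T)$, where $n$ is the number of decision variables, and the queues and the aggregate violation are bounded on every sample path. The running time is polynomial in $n$ and $T$. Given shared randomness and an exact-penalty constant, a second version needs only one broadcast bit per slot, and its expected regret and cumulative violation both have the order above. The polynomial factor has high degree, so the gain is asymptotic.**

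***Index Terms*—Online convex optimization, dynamic regret, aggregate violation, one-bit feedback, edge computing.**

## I. INTRODUCTION

In multi-access edge computing (MEC), devices split their workload between local processors and the servers at a base station (BS). The split is chosen before the arrivals, channel gains and processor speeds of the slot are known. A controller must therefore follow a moving optimum and keep the queues stable. It should also measure little, signal little and be computable.

Sun and Nakhai [1] model this task as online convex optimization with long-term constraints, following [2], [3]. Their primal-dual algorithm uses one gradient per slot. Their Theorems 1 and 2 and Corollary 1 bound the dynamic regret between $-\mathcal O(T)$ and $\mathcal O(\sqrt T(1+P_T))$, and the aggregate violation by $\mathcal O(\max\{\sqrt{TP_T},T^{3/4}\})$. The work in [4] lowers the regret to $\mathcal O(\sqrt{T(1+P_T)})$ when $P_T$ is known. The authors of [5] obtain this order for both regret and cumulative violation, with general convex constraints and unknown $P_T$.

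Other works replace the gradient by function values. Offloading with such feedback is studied in [6]. On a fixed feasible set, two values per slot give regret of order $\sqrt{T(1+P_T)}$ [7]–[9]. Sharper bounds hold when the gradients vary slowly or can be predicted [7], [10], [11]. Comparison feedback is considered in [12], [13].

Regret $\mathcal O(1+P_T)$ is shown in [7] when the whole cost function is revealed, or from gradients when the costs are smooth and have zero gradient at the optimum. For a *fixed* optimum and full gradient feedback, algorithms for the cutting-plane game give logarithmic or horizon-free regret [14]–[16]. For nonsmooth costs and a moving optimum, the best published two-point bounds we know of have order $\sqrt{T(1+P_T)}$.

This paper shows that regret nearly linear in $P_T$ can be reached in polynomial time from one bit per slot. The results below assume convex Lipschitz costs, feasible slots and noiseless evaluations. They need no smoothness, strong convexity, Slater condition or knowledge of $P_T$.

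- In the model of [1], with arrivals observed after each slot, the expected sum of *absolute* cost gaps is $\mathrm{poly}(n,\log T)(1+\mathbb EP_T)$. This tightens both regret bounds of [1] for a fixed network. Each queue holds at most the latest arrivals, up to $\mathcal O(1/T)$.
- The main tool is a one-bit gradient estimator with the following property. Its total magnitude along a moving direction is at most $\mathrm{poly}(n,\log T)$ times that of the true gradients, apart from terms for the start and the path length of the direction. This lets the decisions be computed by linear programming.
- With shared randomness and a known exact-penalty constant, the downlink is a single bit per slot. This version also covers nonlinear convex Lipschitz constraints and optima that follow known load profiles.

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|v\|_S=(v^\top Sv)^{1/2}$. Positive and negative parts are $a^+$ and $a^-$, taken entrywise for vectors. For a symmetric matrix $D$, the matrix $[D]_+$ has its negative eigenvalues replaced by zero. The standard normal density and upper tail are $\varphi$ and $Q$. The path length of a sequence is $P(u)=\sum_{t=2}^T\|u_t-u_{t-1}\|$.

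Sections II and III describe the model and the problem. Section IV gives the algorithm and its guarantees, Section V discusses their limits, and Section VI concludes. The proofs are in the Appendix.

## II. SYSTEM MODEL

We use the network of [1], with $M$ devices, $N$ servers and $T\ge2$ slots.

### A. Local computing

Device $m$ receives $b_t^m\ge0$ bits in slot $t$. Processing $d^m$ bits locally takes time $\kappa_t^md^m$. The coefficient depends on the current task and CPU frequency.

### B. Edge computing

Device $m$ sends $a^{mi}$ bits to server $i$ at a delay of $\mu_t^m$ per bit. Server $i$ executes $s^i$ bits at a delay of $\omega_t^i$ per bit. The decision $x=(d,a,s)$ has $n=M+MN+N$ entries. It lies in the box $\mathcal X=\{0\preceq x\preceq x_u\}$, where $x_u\succ0$, and we put $R=\|x_u\|$. The network delay is

$$\psi_t(x)=\sum_{m=1}^M\max\Big\{\kappa_t^md^m,\ \mu_t^m\sum_ia^{mi}+\max_i\omega_t^is^i\Big\}.\tag{1}$$

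## III. PROBLEM FORMULATION

The net inflow is $b_t^m-d^m-\sum_ia^{mi}$ at device $m$ and $\sum_ma^{mi}-s^i$ at server $i$. We stack these as $g_t(x)=b_t+Ax$, where $A$ is the incidence matrix and $b_t\succeq0$. The queues satisfy $q_1=0$ and $q_{t+1}=[q_t+g_t(x_t)]^+$.

Let $\mathcal X_t=\{x\in\mathcal X:g_t(x)\preceq0\}$. We set $b_0=0$, so that $0\in\mathcal X_0$. Let $x_t^*$ be a minimizer of $\psi_t$ on $\mathcal X_t$, selected together with $\psi_t$, and let $P_T=P(x^*)$. The dynamic regret and the aggregate violation are

$$R_T=\sum_{t=1}^T\big(\psi_t(x_t)-\psi_t(x_t^*)\big),\qquad V_T=\Big\|\Big[\sum_{t=1}^Tg_t(x_t)\Big]^+\Big\|.$$

The analysis does not use the special form of (1) or of $A$. It uses the following conditions.

**Assumption 1.** Each $\psi_t$ is convex and $G$-Lipschitz on $\mathcal X$, and each $\mathcal X_t$ is nonempty. The controller knows $G$, $T$, $A$ and $x_u$.

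**Assumption 2.** The data of slot $t$ may depend on all earlier slots, but not on the random numbers the controller draws in slot $t$ or later.

**Feedback.** In slot $t$ the controller chooses a decision $x_t\in\mathcal X$ and a test point $x_t'\in\mathcal X$. It then sees $b_t$, chooses a threshold, and learns whether $\psi_t(x_t')-\psi_t(x_t)$ exceeds it. Our test point is within $R/T^2$ of $x_t$, so it makes no material difference which of the two points is charged.

**Computation.** We work with real arithmetic and exact sampling. Linear programs, projections onto polytopes and eigendecompositions of polynomial size count as polynomial-time operations.

## IV. ONLINE RESOURCE ALLOCATION FROM ONE BIT

### A. Algorithm development

We describe the method for convex $L$-Lipschitz functions $F_t$ that are minimized over $\mathcal X$ at $x_t^*$. It also takes nonempty polytopes $\mathcal C_t\subseteq\mathcal X$ that are known before slot $t$. The main choice is

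$$F_t=\psi_t+2G\,\mathrm{dist}(\cdot,\mathcal X_t),\qquad L=3G,\qquad \mathcal C_t=\mathcal X_{t-1}.\tag{2}$$

The distance penalty is taken from [5]. Using the previous feasible set is a familiar device, as in [17].

Decisions are measured in units of $R$ and costs in units of $LR$. Then $\mathcal X\subseteq[0,1]^n$ has diameter one and $F_t$ is 1-Lipschitz.

Put $H=\lceil\log_2T\rceil$ and $J=\lceil C_0\ln(nT)\rceil$. The absolute constant $C_0$ is large enough that $J\ge2(H+1)$ and that finitely many inequalities $c(nTJ)^{c'}\le e^{J/4}$ hold, with absolute $c,c'$. We invoke these by the words "by the choice of $J$". The other parameters are

$$\begin{gathered}
m_*=32nJ^2,\quad B=320^2n^4J^7,\quad B_*=5Jm_*B,\quad \bar S=22J^2m_*,\quad \Lambda=\sqrt{2nJ\bar S},\\
K_1=5JB_*\Lambda,\quad \epsilon=\frac1{20J^2K_1},\quad \eta=\frac{\epsilon}{8\sqrt n\Lambda},\quad \Gamma=\frac J\eta,\\
\xi=\min\Big\{\frac1{3\sqrt nT^2},\frac{\min_ix_{u,i}}4\Big\},\quad h=\frac{\xi}{2nT^5}.
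\end{gathered}$$

The factor in our bounds is

$$K=250\,nJ^2\Gamma=\mathcal O\big(n^{17/2}\log^{21}(nT)\big).\tag{3}$$

The algorithm has two parts. A *tracker* proposes points $y_t$, and a *prober* turns bits into gradient estimates $\hat\gamma_t$.

**Tracker.** On $[0,1]^n$ define $W_1=0$ and

$$\begin{aligned}
f_t(u)&=\langle\hat\gamma_t,u-y_t\rangle+\epsilon|\langle\hat\gamma_t,u-y_t\rangle|,\\
W_{t+1}(u)&=\min_{u'\in[0,1]^n}\{W_t(u')+f_t(u')+\Gamma\|u-u'\|_1\}.
\end{aligned}\tag{4}$$

Let $\theta$ have independent entries of density $\frac\eta2e^{-\eta|\theta_i|}$, and let $U_t(\theta)$ minimize $W_t(u)-\langle\theta,u\rangle$. Unrolling (4) gives a linear program for $U_t(\theta)$ with $\mathcal O(nt)$ variables and constraints. The proposal $y_t$ is the average of $T^2$ independent copies of $U_t(\theta)$.

This is a smoothed form of the functional Steiner point of a work function [18], [19]. Its analysis uses the multiplicative stability of perturbed leaders [20], [21].

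**Prober.** For each level $k=0,\dots,H$, divide time into consecutive *windows* of $2^k$ slots. Level $k$ keeps a matrix $S_k$, an accumulator $D_k$ and a counter. They are reset to $T^{-2}I$, $0$ and $0$ at the start of each of its windows. We fix $S_{H+1}=I$.

In each slot the prober draws a level $k\in\{0,\dots,H\}$, a scale $j\in\{0,\dots,J-1\}$ and one of two types. The draw is uniform over the $N_p=2(H+1)J\le J^2$ combinations. The prober also draws $z_t\sim\mathcal N(0,I)$ and sets

$$e_t=\Sigma_t^{-1/2}z_t,\qquad \Sigma_t=\begin{cases}4^jS_k&\text{for a learning probe},\\ S_k+4^{-j}S_{k+1}&\text{for an estimation probe}.\end{cases}$$

It then receives a bit $\beta_t$. We call $\beta_t=1$ a *hit*.

- After an estimation probe, it forms $\tilde\gamma_t=\beta_t\Sigma_t^{1/2}z_t$. It outputs $\hat\gamma_t=\tilde\gamma_t$ if $\|\tilde\gamma_t\|\le\Lambda$, and $\hat\gamma_t=0$ otherwise.
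- After a learning probe, $\hat\gamma_t=\tilde\gamma_t=0$. On a hit, it adds $z_tz_t^\top-I$ to $D_k$ and increments the counter. When the counter reaches $B$, it performs the update below and clears $D_k$ and the counter:

$$S_k\leftarrow S_k^{1/2}\big(I+[D_k]_+/B\big)S_k^{1/2}.\tag{5}$$

The matrix $S_k$ describes an ellipsoid that grows to cover the gradients of the current window. Hits at level $k$ come mainly from gradients it does not yet cover, so each window has few of them. Each estimate is in turn dominated by the true gradients of the parent window.

The update (5) resembles covariance adaptation in evolution strategies [22]. We count its updates by a determinant argument of the kind used for streaming ellipsoids [23]. Dyadic windows are standard in adaptive online learning [24].

**Algorithm 1.** For $t=1,\dots,T$:

1. Obtain $y_t$ from the tracker.
2. Let $x_t^\circ$ be the projection of $y_t$ onto $\mathcal C_t$. Put $\nu_t=(y_t-x_t^\circ)/\|y_t-x_t^\circ\|$, or $\nu_t=0$ if $y_t=x_t^\circ$.
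3. Clip entry $i$ of $x_t^\circ$ to $[2\xi,x_{u,i}-2\xi]$ and add a uniform vector from $[-\xi,\xi]^n$. The result is the decision $x_t$.
4. Obtain $e_t$ from the prober, put $x_t'=x_t+he_t/\|e_t\|$, and observe
$$\beta_t=\mathbf 1\Big\{\frac{\|e_t\|}h\big(F_t(x_t')-F_t(x_t)\big)+\langle\nu_t,e_t\rangle>2\Big\}.\tag{6}$$
5. Update the prober and pass $\hat\gamma_t$ to the tracker.

Under (2), every term of (6) except the difference of $\psi_t$ is known once $b_t$ is seen. Hence (6) is feedback of the permitted kind. The correction $\nu_t$ follows the reduction in [25].

Step 3 gives $\|x_t-x_t^\circ\|\le T^{-2}$. One slot takes $T^2$ linear programs and a constant number of projections and eigendecompositions.

### B. Performance analysis

Almost surely, $F_t$ is differentiable at $x_t$. Define

$$\gamma_t=\tfrac12\big(\nabla F_t(x_t)+\nu_t\big),\qquad\text{so that }\|\gamma_t\|\le1.$$

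The *ideal run* is Algorithm 1 with (6) replaced by $\beta_t=\mathbf 1\{\langle\gamma_t,e_t\rangle>1\}$. Let $u_t\in[0,1]^n$ be determined before the probe of slot $t$ is drawn, and put

$$r_t=\langle\gamma_t,y_t-u_t\rangle,\qquad \hat r_t=\langle\hat\gamma_t,y_t-u_t\rangle.$$

**Lemma 1 (prober).** In the ideal run,

$$\mathbb E\sum_t\hat r_t\ge\frac1{10J^2}\mathbb E\sum_tr_t^+-\mathbb E\sum_tr_t^--3\sqrt n,\tag{7}$$

$$\mathbb E\sum_t|\hat r_t|\le K_1\,\mathbb E\Big[\sqrt n+\sum_t|r_t|+P(y)+P(u)\Big].\tag{8}$$

*Proof:* The argument is in Appendix A. ∎

**Lemma 2 (tracker).** In the ideal run,

$$\mathbb E\Big[\sum_t\hat r_t+P(y)\Big]\le\epsilon\,\mathbb E\sum_t|\hat r_t|+n\Gamma\big(1+\mathbb EP(u)\big).\tag{9}$$

*Proof:* The argument is in Appendix B. ∎

The term $P(y)$ in (9) pays for the one in (8). Since $r_t$ is almost nonnegative when $u_t=x_t^*$, the three inequalities can be solved for the regret. From here on, results are stated in the original units.

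**Lemma 3.** Let $F_t$ and $\mathcal C_t$ be as in Section IV-A, and let Assumption 2 hold. Algorithm 1 satisfies

$$\mathbb E\sum_t\big(F_t(x_t)-F_t(x_t^*)\big)\le KL\,\mathbb E\Big[R+P_T+\sum_t\mathrm{dist}(x_t^*,\mathcal C_t)\Big].$$

*Proof:* The argument is in Appendix C. ∎

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 with the choice (2) runs in time polynomial in $n$ and $T$. It uses only the arrivals and one noiseless cost bit per slot. With $K$ as in (3),

$$\mathbb E|R_T|\le\mathbb E\sum_{t=1}^T|\psi_t(x_t)-\psi_t(x_t^*)|\le6KG\,(R+\mathbb EP_T).$$

*Proof:* The argument is in Appendix D. ∎

**Theorem 2.** In the setting of Theorem 1, on every sample path and for all $t\le T$,

$$\|[q_{t+1}-b_t]^+\|\le\frac{\|A\|R}T,\qquad V_T\le\|b_T\|+\frac{\|A\|R}T\le2\|A\|R.$$

The violation counted without cancellation between slots satisfies

$$\mathbb E\sum_t\|[g_t(x_t)]^+\|\le6K\|A\|(R+\mathbb EP_T).$$

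*Proof:* The argument is in Appendix E. ∎

**Corollary 1.** Fix the network, $G$ and $R$. In the setting of Theorem 1,

$$\mathbb E|R_T|=\mathcal O\big((1+\mathbb EP_T)\log^{21}T\big),\qquad V_T=\mathcal O(1).$$

*Proof:* Insert (3) in Theorems 1 and 2. ∎

**Remark 1.** Suppose $P_T=\Theta(T^a)$ with $0\le a<1$. Up to logarithms, the regret exponent is $a+\frac12$ in Corollary 1 of [1], $\frac{1+a}2$ in [5], and $a$ here. The queue bound holds however fast the optimum moves.

### C. Distributed implementation with a one-bit broadcast

The choice (2) needs a coordinator that knows all arrivals. To remove it, suppose a constant $\rho>0$ is known such that

$$\psi_t(x)+\rho\|[g_t(x)]^+\|_1\ge\psi_t(x_t^*)\quad\text{for all }x\in\mathcal X\text{ and all }t.\tag{10}$$

Such a constant always exists in the network model. Hoffman's theorem [26] gives $c_A$, depending only on $A$, such that $\mathrm{dist}(x,\mathcal X_t)\le c_A\|[g_t(x)]^+\|_1$ for $x\in\mathcal X$ whenever $\mathcal X_t\neq\emptyset$. Thus $\rho=Gc_A$ works. For nonlinear convex constraints, (10) holds if each slot has Lagrange multipliers bounded by $\rho$.

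**Theorem 3.** Let Assumptions 1 and 2 and condition (10) hold. Here $g_t$ may be any vector of convex functions for which $\|[g_t(\cdot)]^+\|_1$ is $G'$-Lipschitz, with $G'$ known. Run Algorithm 1 with

$$F_t=\psi_t+2\rho\|[g_t]^+\|_1,\qquad L=G+2\rho G',\qquad\mathcal C_t=\mathcal X.$$

The bits (6) are then its only feedback, its running time is polynomial, and

$$\mathbb E\sum_t\Big(|\psi_t(x_t)-\psi_t(x_t^*)|+\rho\|[g_t(x_t)]^+\|_1\Big)\le2KL(R+\mathbb EP_T).\tag{11}$$

*Proof:* The argument is in Appendix D. ∎

In the network, every node runs a copy of this algorithm with shared random numbers and applies its own entries of $x_t$ and $x_t'$. Each device reports one number, the change in its own delay and penalty between the two points. The BS adds these to the server terms, evaluates (6), and broadcasts the bit. All copies then remain identical.

The same method can use known load profiles, in the spirit of the dynamical models of [27].

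**Corollary 2.** In the setting of Theorem 3, suppose $x_t^*=c_t+\Phi_tw_t$. Here $c_t$ and $\Phi_t\in\mathbb R^{n\times n'}$ are known in advance, $n'\ge n$, and $\|\Phi_t\|\le R'$ for some $R'\ge R$. The unknown $w_t\in[0,1]^{n'}$ is selected together with $\psi_t$. Then a one-bit algorithm, with running time polynomial in $n'$ and $T$, bounds the left side of (11) by $\mathrm{poly}(n',\log T)\,LR'(1+\mathbb EP(w))$.

*Proof:* The argument is in Appendix D. ∎

For example, a sinusoidal optimum of known frequency can have $P_T=\Theta(T)$ while $P(w)=0$.

## V. COMPARISON AND LIMITS

Table I lists the bounds for a fixed network. Our regret bound holds in expectation. The bounds of [5], [8], [9] also cover comparators other than the per-slot optimum, which we do not treat.

**TABLE I. Dependence on the horizon and the path length**

| Work | Cost feedback | Regret | Violation |
|---|---|---|---|
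| [1] | gradient | $\sqrt T(1+P_T)$ | $\max\{\sqrt{TP_T},T^{3/4}\}$, aggregate |
| [5] | gradient | $\sqrt{T(1+P_T)}$ | $\sqrt{T(1+P_T)}$, cumulative |
| [8], [9] | two values | $\sqrt{T(1+P_T)}$ | fixed feasible set |
| [7] | whole function | $1+P_T$ | fixed feasible set |
| Theorems 1, 2 | one bit | $(1+P_T)\log^{21}T$ | $1$, aggregate |

Two standard constructions show that the linear dependence on $P_T$ and the test point are both needed in the class of Assumption 1.

**Proposition 1.** Let $G=1$, $x_{u,1}=1$ and $b_t=0$.

(i) For every algorithm and every $v\in[0,T]$, some cost sequence has $P_T\le v$ and $\mathbb ER_T\ge v/2$. This holds even if each cost is fully revealed after its slot.

(ii) If the algorithm observes only $\psi_t(x_t)$, some cost sequence has $P_T=0$ and $\mathbb ER_T\ge\sqrt T/4$.

*Proof:* The argument is in Appendix F. ∎

Theorem 1 is therefore optimal up to logarithms for a fixed network. Its dependence on $n$ is much worse than that of the earlier bounds, and it beats $\sqrt{T(1+P_T)}$ only when $1+P_T$ is below about $T/K^2$. It also relies on exact cost differences. For these reasons we present it as a theoretical result and report no simulations.

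## VI. CONCLUSION

For convex Lipschitz costs and feasible slots, the observed arrivals and one noiseless cost bit per slot suffice for nearly optimal dynamic regret and bounded queues in a fixed network. The computation is polynomial, because the probe ellipsoids keep the estimation noise small enough for a convex tracker to absorb.

Two questions remain open. One is to lower the degree of $K$. The other is to make the work per slot polylogarithmic in $T$.

## APPENDIX

### A. Proof for Lemma 1

Let $\mathbb E_t$ condition on everything that precedes the probe of slot $t$, including $\gamma_t$ and $v_t=y_t-u_t$. Note that $\|v_t\|\le\sqrt n$ and that $S_k\succeq T^{-2}I$ at all times. A slot with $\gamma_t=0$ has no hit, and all the rates defined below are zero for it.

**Step 1: Gaussian identities.** Fix $\Sigma\succ0$ and $\gamma\neq0$. Put $\tau=1/\|\gamma\|_{\Sigma^{-1}}$ and let $w=\tau\Sigma^{-1/2}\gamma$, a unit vector. The ideal bit is $\beta=\mathbf 1\{\langle w,z\rangle>\tau\}$. Splitting $z$ along $w$ and its orthogonal complement gives

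$$\mathbb E\beta=Q(\tau),\qquad\mathbb E[\beta\Sigma^{1/2}z]=\tau\varphi(\tau)\gamma,\qquad\mathbb E[\beta(zz^\top-I)]=\tau\varphi(\tau)ww^\top.\tag{12}$$

We also use $\tau\varphi(\tau)\ge1/10$ on $[1,2]$, and the Mills bounds

$$\frac{\tau\varphi(\tau)}{1+\tau^2}\le Q(\tau)\le\frac{\varphi(\tau)}\tau.$$

**Step 2: hit rates.** Fix a level $k$. Let $\tau_t\ge1/T$ and $w_t$ be the quantities of Step 1 for $\Sigma=S_k$. Let $\chi_t$ and $\chi_t'$ indicate a learning hit and an estimation hit at this level, with conditional means $p_t$ and $p_t'$. By (12),

$$p_t=\frac1{N_p}\sum_jQ(2^j\tau_t),\qquad \mathbb E_t[\chi_t(z_tz_t^\top-I)]=\sigma_tw_tw_t^\top,$$

where $\sigma_t=N_p^{-1}\sum_j2^j\tau_t\varphi(2^j\tau_t)$. We claim that

$$p_t'\le Jp_t,\qquad\sigma_t\ge\frac{p_t}{5J},\qquad\tau_t^2\sigma_t\le2J^2p_t+\frac1T.\tag{13}$$

For the first inequality, estimation probes have $\Sigma_t\succeq S_k$. Hence $p_t'\le JQ(\tau_t)/N_p\le Jp_t$.

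For the second, if $\tau_t\ge1$ then $\tau_t\varphi(\tau_t)\ge Q(\tau_t)$. Otherwise some $2^j\tau_t$ lies in $[1,2)$, and its term is at least $1/10\ge Q(\tau_t)/5$. In both cases $\sigma_t\ge Q(\tau_t)/(5N_p)\ge p_t/(5J)$.

For the third, the lower Mills bound gives $\tau^3\varphi(\tau)\le2J^2Q(\tau)$ when $\tau\le\sqrt J$. When $\tau>\sqrt J$, we have $\tau^3\varphi(\tau)\le1/T$ by the choice of $J$. Apply these bounds to each $\tau=2^j\tau_t\ge\tau_t$.

**Step 3: a good event.** Let $X_t$ be adapted with $\lambda|X_t|\le1$, where $\lambda>0$. Since $e^x\le1+x+x^2$ on $[-1,1]$, both processes

$$\exp\Big(\pm\lambda\sum_t(X_t-\mathbb E_tX_t)-\lambda^2\sum_t\mathbb E_tX_t^2\Big)$$

are supermartingales. On a fixed interval of slots, with probability at least $1-2e^{-J}$, this gives the Freedman-type bound

$$\Big|\sum_t(X_t-\mathbb E_tX_t)\Big|\le\lambda\sum_t\mathbb E_tX_t^2+J/\lambda.\tag{14}$$

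Let $\mathcal G$ be the event that $\|z_t\|_\infty\le\sqrt J$ for all $t$ and that (14) holds at every level, on every interval, for these variables:

- $\chi_t$ and $\chi_t'$, with $\lambda=1/2$;
- each entry of $\chi_t(z_tz_t^\top-I)\mathbf 1\{\|z_t\|_\infty\le\sqrt J\}$, with $\lambda=(JB)^{-1/2}$.

Each such entry is bounded by $J$ and has conditional second moment at most $J^2p_t$. By Cauchy–Schwarz, the truncation changes its conditional mean by at most $(4ne^{-J/2})^{1/2}\le1/T$. A union bound and the choice of $J$ give

$$\Pr(\mathcal G^c)\le2nTe^{-J/2}+2(n^2+2)JT^2e^{-J}\le\frac1{2nT\Lambda}.$$

On $\mathcal G$, every interval satisfies

$$\sum p_t\le2\sum\chi_t+4J,\qquad\sum\chi_t\le\tfrac32\sum p_t+2J,\tag{15}$$

and the same holds for $\chi_t'$ and $p_t'$.

**Step 4: the matrices on $\mathcal G$.** A *batch* is an interval that starts after a reset or update and ends with the next update (5) in the same window. It has exactly $B$ learning hits, and $S_k$ is constant during it. By (15), $B/3\le\sum p_t\le3B$ over a batch.

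Put $\bar D=\sum\sigma_tw_tw_t^\top\succeq0$, with the sum over the batch. By (14), each entry of $D_k-\bar D$ is at most $4J^{3/2}\sqrt B+1$ in absolute value. Hence

$$\|D_k-\bar D\|\le5nJ^{3/2}\sqrt B=\frac B{2m_*}.$$

The smallest eigenvalue of $D_k$ is therefore at least $-B/(2m_*)$, and

$$D_k\preceq[D_k]_+\preceq\bar D+\frac B{m_*}I.$$

This has two consequences. First, (13) gives

$$\frac{\operatorname{tr}[D_k]_+}B\ge\frac1{15J}-\frac n{2m_*}\ge\frac1{30J}.$$

Since $\det(I+E)\ge1+\operatorname{tr}E$ for $E\succeq0$, each update raises $\ln\det S_k$ by at least $1/(31J)$.

Second, $S_k^{1/2}w_t=\tau_t\gamma_t$, so the updated matrix is at most

$$\Big(1+\frac1{m_*}\Big)S_k+\sum_t\frac{\tau_t^2\sigma_t}B\gamma_t\gamma_t^\top.$$

By (13), the coefficients in this sum total at most $7J^2$. After at most $m_*$ updates in a window, it follows that

$$S_k\preceq e\Big(T^{-2}I+\sum_s\alpha_s\gamma_s\gamma_s^\top\Big),\qquad\alpha_s\ge0,\quad\sum_s\alpha_s\le7J^2m_*,\tag{16}$$

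where $s$ ranges over the window. In particular, $\|S_k\|\le\bar S$.

The total rise of $\ln\det S_k$ is then at most $n\ln(T^2\bar S)\le nJ$, by the choice of $J$. But $m_*$ updates would raise it by at least $m_*/(31J)>nJ$. So every window has fewer than $m_*$ updates, and (16) holds throughout.

It follows that a window has at most $m_*B$ learning hits at its level. By (13) and (15), its number of estimation hits at that level is at most

$$\tfrac32J(2m_*B+4J)+2J\le B_*.$$

**Step 5: proof of (8).** Work on $\mathcal G$. Let $k<H$ and let $\mathcal I$ be a window of level $k+1$. It contains at most $2B_*$ estimation hits of level $k$. At such a hit, applying (16) to $S_k$ and $S_{k+1}$ gives

$$|\hat r_t|\le\|z_t\|\big(\|v_t\|_{S_k}+\|v_t\|_{S_{k+1}}\big)\le2\Lambda\Big(\frac{\sqrt n}T+\max_{s\in\mathcal I}|\langle\gamma_s,v_t\rangle|\Big).$$

Moreover $|\langle\gamma_s,v_t\rangle|\le|r_s|+\|v_t-v_s\|$, and the last term is at most the path length of $v$ inside $\mathcal I$. The windows of one level are disjoint and number at most $T$. Level $k$ therefore contributes at most

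$$4B_*\Lambda\Big(\sqrt n+\sum_t|r_t|+P(v)\Big)$$

to $\sum_t|\hat r_t|$. Level $H$ has a single window and contributes at most $B_*\Lambda\sqrt n$.

The event $\mathcal G^c$ contributes at most $T\Lambda\sqrt n\Pr(\mathcal G^c)\le1$ in expectation. Summing over the levels and using $P(v)\le P(y)+P(u)$ proves (8).

**Step 6: proof of (7).** By (12), $\mathbb E_t\tilde\gamma_t=\lambda_t\gamma_t$. Here $\lambda_t\in[0,1]$ is $N_p^{-1}$ times the sum of $\tau\varphi(\tau)$ over all estimation probes.

Let $\mathcal A_t$ be the event that $\|S_k\|\le\bar S$ for all $k$ at the start of slot $t$. It is determined before the probe, and it contains $\mathcal G$.

Suppose that $\mathcal A_t$ holds and $\|\gamma_t\|\ge1/T$. Level 0 is reset in every slot, so $\|\gamma_t\|_{S_0^{-1}}\ge1$. Let $k\le H$ be the largest level with $\|\gamma_t\|_{S_k^{-1}}\ge1$. Then $\|\gamma_t\|_{S_{k+1}^{-1}}\le1$. Put

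$$a_j=\|\gamma_t\|_{(S_k+4^{-j}S_{k+1})^{-1}}.$$

We have $a_0\le1$ and $a_{j+1}\le2a_j$. By the choice of $J$, $4^{1-J}S_{k+1}\preceq T^{-2}I\preceq S_k$, so $a_{J-1}\ge1/\sqrt2$. Some $a_j$ therefore lies in $[1/2,1]$. That probe has $\tau\in[1,2]$, which gives $\lambda_t\ge1/(10J^2)$.

If instead $\|\gamma_t\|<1/T$, then $|r_t|\le\sqrt n/T$. In both cases, on $\mathcal A_t$,

$$\mathbb E_t\langle\tilde\gamma_t,v_t\rangle\ge\frac{r_t^+}{10J^2}-r_t^--\frac{\sqrt n}T.$$

On $\mathcal A_t$, the estimate is discarded only if $\|z_t\|_\infty>\sqrt J$. Replacing $\tilde\gamma_t$ by $\hat\gamma_t$ thus costs at most $n(2\bar S)^{1/2}(2ne^{-J/2})^{1/2}\le1/T$. The event $\mathcal A_t^c$ costs at most $2\Lambda\sqrt n\Pr(\mathcal G^c)\le1/T$ in expectation. Summing over $t$ proves (7).

### B. Proof for Lemma 2

Fix a sample path. Let $\mathbb E_\theta$ average over a fresh perturbation $\theta$. Each $W_t$ is convex and $\Gamma$-Lipschitz in the $\ell_1$ norm. Define

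$$\Psi_t(\theta)=\min_u\{W_t(u)-\langle\theta,u\rangle\},\qquad\Psi_t'(\theta)=\min_u\{W_t(u)+f_t(u)-\langle\theta,u\rangle\}.$$

Both functions are concave and Lipschitz. Their minimizers $U(\theta)$ and $U'(\theta)$ are therefore unique almost everywhere, and $U=-\nabla\Psi_t$. Put $\bar y_t=\mathbb E_\theta U$. Testing each minimum at the other minimizer gives

$$f_t(U')\le\Psi_t'-\Psi_t\le f_t(U).\tag{17}$$

If $\|\theta\|_\infty\le\Gamma$, then $\Psi_{t+1}(\theta)=\Psi_t'(\theta)$ by (4). For every $\theta$, both values are within $\max|f_t|\le2\Lambda\sqrt n$ of $\Psi_t(\theta)$. For $\Psi_{t+1}$, this uses the Lipschitz property of $W_t$. By the choice of $J$,

$$\mathbb E_\theta|\Psi_{t+1}-\Psi_t'|\le4\Lambda\sqrt n\cdot ne^{-J}\le1/T.\tag{18}$$

**Gain.** Let $\ell(u)=\langle\hat\gamma_t,u-y_t\rangle$, $m_\pm=\mathbb E_\theta[\ell(U)^\pm]$ and $m=m_++m_-$. Then $|m_+-m_-|\le\Lambda\|y_t-\bar y_t\|$.

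On $\{\ell>0\}$ we have $f_t=(1+\epsilon)\ell$, and on $\{\ell<0\}$ we have $f_t=(1-\epsilon)\ell$. Both sets are relatively open, and a local minimizer of a convex function is global. Hence, for almost every $\theta$,

$$\ell(U'(\theta))^\pm=\ell\big(U(\theta-(1\pm\epsilon)\hat\gamma_t)\big)^\pm.$$

These shifts change the log-density of $\theta$ by at most $2\eta\sqrt n\Lambda=\epsilon/4$. Therefore

$$\begin{aligned}
\mathbb E_\theta f_t(U')&\ge(1+\epsilon)e^{-\epsilon/4}m_+-(1-\epsilon)e^{\epsilon/4}m_-\\
&\ge\big(1+\tfrac\epsilon2\big)m_+-\big(1-\tfrac\epsilon2\big)m_-\ \ge\ \tfrac\epsilon2m-\Lambda\|y_t-\bar y_t\|.
\end{aligned}\tag{19}$$

**Movement.** By (17) and the same density bound,

$$\mathbb E_\theta|\Psi_t'-\Psi_t|\le\mathbb E_\theta[f_t(U)^+]+\mathbb E_\theta[f_t(U')^-]\le2m.$$

Integration by parts gives $\bar y_{t,i}=-\eta\,\mathbb E_\theta[\operatorname{sgn}(\theta_i)\Psi_t]$. Together with (18), this yields

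$$\|\bar y_{t+1}-\bar y_t\|\le\sqrt n\,\eta\,(2m+1/T)\le\tfrac\epsilon2m+1/T.$$

Combining this with (17)–(19),

$$\mathbb E_\theta[\Psi_{t+1}-\Psi_t]\ge\|\bar y_{t+1}-\bar y_t\|-\Lambda\|y_t-\bar y_t\|-2/T.\tag{20}$$

**Summation.** We have $\mathbb E_\theta\Psi_1=-n/(2\eta)$. Following the path $u$ in (4) gives

$$\mathbb E_\theta\Psi_{T+1}\le W_{T+1}(u_T)\le\sum_t(\epsilon|\hat r_t|-\hat r_t)+\Gamma\sqrt nP(u).$$

Sum (20) over $t$ and use $P(y)\le P(\bar y)+2\sum_t\|y_t-\bar y_t\|$. The result is

$$\sum_t\hat r_t+P(y)\le\epsilon\sum_t|\hat r_t|+\Gamma\sqrt nP(u)+\frac n{2\eta}+2+(\Lambda+2)\sum_t\|y_t-\bar y_t\|.$$

The sampling error satisfies $\mathbb E\|y_t-\bar y_t\|\le\sqrt n/(2T)$. Since $\Gamma\ge1/\eta\ge8\sqrt n\Lambda$, the last three terms have expectation at most $n\Gamma$. This proves (9).

### C. Proof for Lemma 3

We use normalized units and take $u_t=x_t^*$.

**Ideal run.** Insert (7) and (8) in (9), and recall that $\epsilon K_1=1/(20J^2)$. The term $P(y)$ on the left absorbs the one on the right, leaving

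$$\mathbb E\sum_tr_t^+\le40J^2\Big(\mathbb E\sum_tr_t^-+n\Gamma(1+\mathbb EP_T)\Big).\tag{21}$$

Put $\Delta_t=F_t(x_t)-F_t(x_t^*)\ge0$ and $\delta_t=\mathrm{dist}(x_t^*,\mathcal C_t)$. Convexity and the optimality condition of the projection give

$$\begin{aligned}
\langle\nabla F_t(x_t),y_t-x_t^*\rangle&\ge\Delta_t-\|y_t-x_t^\circ\|-T^{-2},\\
\langle\nu_t,y_t-x_t^*\rangle&\ge\|y_t-x_t^\circ\|-\delta_t.
\end{aligned}$$

Adding them gives $2r_t\ge\Delta_t-\delta_t-T^{-2}$. Thus $2r_t^-\le\delta_t+T^{-2}$ and $\Delta_t\le2r_t^++\delta_t+T^{-2}$. By (21),

$$\mathbb E\sum_t\Delta_t\le81nJ^2\Gamma\,\mathbb E\Big[1+P_T+\sum_t\delta_t\Big].\tag{22}$$

**Actual run.** Write $\bar e=e_t/\|e_t\|$. The bit (6) equals $\mathbf 1\{\langle\gamma_t,e_t\rangle+\frac12\|e_t\|\zeta_t>1\}$, where

$$\zeta_t=\frac{F_t(x_t+h\bar e)-F_t(x_t)}h-\langle\nabla F_t(x_t),\bar e\rangle.$$

By convexity, almost surely,

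$$0\le\zeta_t\le\langle\nabla F_t(x_t+h\bar e)-\nabla F_t(x_t),\bar e\rangle.$$

Given $F_t$, $y_t$, $e_t$ and the past, $x_t$ is uniform on a cube of side $2\xi$. Shifting it by $h\bar e$ changes its law by at most $h\sqrt n/(2\xi)$ in total variation. So the conditional mean of $\zeta_t$ is at most $h\sqrt n/\xi$. Since $\mathbb E\|e_t\|\le T\sqrt n$, we get

$$\mathbb E\big[\tfrac12\|e_t\|\zeta_t\big]\le\frac1{4T^4}.$$

The actual and ideal bits can differ only in two ways:

- The error $\frac12\|e_t\|\zeta_t$ exceeds $1/(2T^2)$. By Markov's inequality, this has probability at most $1/(2T^2)$.
- The value $\langle\gamma_t,e_t\rangle$ lies in $[1-1/(2T^2),1]$. Given $\gamma_t$ and $\Sigma_t$, it is a centred Gaussian or zero. A centred Gaussian density is at most 1 on $[1/2,1]$, so this also has probability at most $1/(2T^2)$.

Drive both runs with the same random numbers and the same environment. They then coincide with probability at least $1-1/T$. On every path, $\sum_t\Delta_t\le T$ and $P_T+\sum_t\delta_t\le2T$. By (22), the actual run satisfies

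$$\mathbb E\sum_t\Delta_t\le1+81nJ^2\Gamma\,\mathbb E\Big[3+P_T+\sum_t\delta_t\Big]\le K\,\mathbb E\Big[1+P_T+\sum_t\delta_t\Big].$$

Restoring the units proves the lemma.

### D. Proof for Theorems 1 and 3 and Corollary 2

Let $\pi_t=G\,\mathrm{dist}(\cdot,\mathcal X_t)$ for Theorem 1, and $\pi_t=\rho\|[g_t]^+\|_1$ for Theorem 3. In both cases $F_t=\psi_t+2\pi_t$ and $\pi_t(x_t^*)=0$. Also $\psi_t(x)-\psi_t(x_t^*)\ge-\pi_t(x)$, by the Lipschitz property or by (10). Hence, for $x\in\mathcal X$,

$$F_t(x)-F_t(x_t^*)\ge\max\{\pi_t(x),\ |\psi_t(x)-\psi_t(x_t^*)|\}.\tag{23}$$

In particular, $x_t^*$ minimizes $F_t$, so Lemma 3 applies.

For Theorem 1, we have $x_{t-1}^*\in\mathcal C_t$ when $t\ge2$. Thus $\sum_t\mathrm{dist}(x_t^*,\mathcal C_t)\le R+P_T$, and

$$\mathbb E\sum_t\big(F_t(x_t)-F_t(x_t^*)\big)\le6KG(R+\mathbb EP_T).\tag{24}$$

Now (23) gives the regret bound. The running time was counted in Section IV-A.

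For Theorem 3, all the distances vanish. Lemma 3 and (23) give (11).

For Corollary 2, use $R'$ in place of $R$ in the units, and $n'$ in place of $n$ in the parameters. Run the tracker and the prober in dimension $n'$. Pass $c_t+\Phi_ty_t$ to Step 2 and $\Phi_te_t$ to Step 4, with bit zero if $\Phi_te_t=0$.

Lemmas 1 and 2 use only two facts about the hidden vector: it has norm at most one, and it is fixed before the probe. They therefore apply to $\Phi_t^\top\gamma_t$ with $u_t=w_t$. Then $r_t=\langle\gamma_t,c_t+\Phi_ty_t-x_t^*\rangle$, and Appendix C applies with $P(w)$ in place of $P_T$. Its last step now uses $P(w)\le\sqrt{n'}\,T$, which costs at most a factor $\sqrt{n'}$.

### E. Proof for Theorem 2

Let $E_t=\sum_{s\le t}[A(x_s-x_s^\circ)]^+$. Since $\|x_s-x_s^\circ\|\le R/T^2$, we have $\|E_t\|\le\|A\|R/T$.

We show by induction that $q_{t+1}\preceq b_t+E_t$. This holds for $t=0$. Because $x_t^\circ\in\mathcal X_{t-1}$, we have $b_{t-1}+Ax_t^\circ\preceq0$, and so

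$$q_t+b_t+Ax_t\preceq(b_{t-1}+Ax_t^\circ)+b_t+E_t\preceq b_t+E_t.$$

The right side is nonnegative, so taking positive parts completes the induction.

The queue recursion gives $\sum_tg_t(x_t)\preceq q_{T+1}$, whence $V_T\le\|b_T\|+\|E_T\|$. Feasibility gives $0\preceq b_T\preceq-Ax_T^*$, so $\|b_T\|\le\|A\|R$.

Finally, $\|[g_t(x)]^+\|\le\|A\|\,\mathrm{dist}(x,\mathcal X_t)$. The last claim then follows from (23) and (24).

### F. Proof for Proposition 1

With $b_t=0$, every point $(x_1,0,\dots,0)$ with $x_1\in[0,1]$ is feasible. We select the optima among these points.

(i) Take $\psi_t(x)=|x_1-\vartheta_t|$, with $\vartheta_t$ independent and uniform on $\{0,v/T\}$. Then $P_T\le v$, and each slot has expected regret at least $v/(2T)$. Averaging yields a fixed sequence with the stated regret.

(ii) Take $\psi_t^\pm(x)=\vartheta_t\pm T^{-1/2}(x_1-\frac12)$, with $\vartheta_t$ independent standard normal. For either sign the optimum is constant in time. The relative entropy between the two laws of the observations is at most $T\cdot\frac1{2T}$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two expected regrets sum to

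$$T^{-1/2}\sum_t\big(\mathbb E_+x_{t,1}+1-\mathbb E_-x_{t,1}\big)\ge\sqrt T/2.$$

Some sign and some fixed sequence $(\vartheta_t)$ therefore give expected regret at least $\sqrt T/4$.
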